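# The Longest Dwell-Time for Local Event-Triggered Control of Traffic Flow with Finitely Many Speed Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable speed limit (VSL) sign displays finitely many values and must hold each of them for a minimum time. We determine how long this dwell-time can be when a sign with $2K+1$ equally spaced values must keep congested Aw–Rascle–Zhang (ARZ) traffic, started near equilibrium, below an exponentially decaying performance barrier. For the linearized model we characterize the supremal dwell-time $h_K$ over all triggering mechanisms. Below $h_K$, finitely many switches suffice, and only their timing depends on the state. For all but countably many road lengths and barrier rates, and whenever control is needed,
$$h_K=\frac{\ln K}{\max\{H_+,H_-\}}+O(1).$$
Here $H_+$ sums the growth rates of the unstable modes and $H_-$ sums the decay rates of the stable modes slower than the barrier, with each conjugate pair counted once. On an unstable road, switching at prescribed instants cannot give convergence, and gives boundedness only up to the dwell-time $\ln K/(2H_+)+O(1)$. Event timing therefore asymptotically doubles the dwell-time when $H_-\le H_+$. For a sufficiently small quantization step, $h_K$ is also the threshold for the nonlinear ARZ model with shocks, and for its car-following counterpart with sufficiently many vehicles. The results are local and assume an exact model and exact timing.

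## I. Introduction

### A. Speed-limit control of the ARZ traffic model

The ARZ model [2], [3] describes stop-and-go waves in congested traffic. In the linearized model, a VSL at the downstream end of the road removes these waves [4]. Drivers cannot follow a continuously varying limit, which motivates event-triggered control (ETC) [5]. Zhang, Rathnayake, Diagne and Krstic [1] lengthen the time between updates by asking only that a Lyapunov function stay below a decaying exponential, the *performance barrier* of [6]. They use the average dwell-time as a measure of safety. In their example the guaranteed dwell-time is 17 milliseconds, and the simulated average reaches 3.8 minutes.

The speed limits in [1] are arbitrary real numbers and the model is linear. Quantized limits and the nonlinear model are left there as open problems. This paper treats both, and asks for the longest dwell-time that *any* design can achieve.

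### B. Event-based and quantized control

Later ETC designs provide global exponential stability [7], output-feedback performance barriers [8], and a general infinite-dimensional framework [9]. They concern linear plants with real-valued inputs. Real-valued inputs are also used for semilinear systems in [10] and for an ARZ shock in [11].

For hyperbolic PDEs, fixed quantizers lead to practical stability [12], and convergence is obtained by rescaling the quantizer online [13], which a road sign cannot do. Finite-dimensional designs with finitely many inputs and a dwell-time also give practical stability [14], [15].

The data-rate theorem [16] bounds from below the number of symbols that a clocked controller needs. Event timing can beat this bound on the sensor link, down to any positive rate, when the actuator has infinite precision [17], [18]. Here the restriction is on the actuator, and the benefit of timing turns out to be finite and computable.

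### C. Results

Call a nonzero finite schedule of speed limits *silent* if it leaves unexcited every mode that does not decay faster than the barrier. We show that $h_K$ is the supremum of the dwell-times of silent schedules. We then estimate $h_K$ up to a constant independent of $K$, for generic road lengths.

The factor of two has a simple source. Every unstable ARZ mode oscillates, so it has an amplitude and a phase. A clocked controller spends two switches on it. An event-triggered controller spends one, because a switch has both a size and a time. The main difficulty is to achieve exact cancellation with integer sizes without losing this gain.

Several ingredients come from elsewhere. Cancelling an oscillation by a well-timed second step is Smith's Posicast idea [19]. Passing rounding errors forward is the principle of sigma-delta modulation [20]. Controlling around a nontrivial loop is Coron's return method [21]. Lemma 4 rests on the Newton-polygon localization of zeros, due for exponential sums to Ergür, Paouris and Rojas [22, Thm. 1.5]. Section V uses the car-following approximation of [23], [24] and a Lyapunov–Perron argument.

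### D. Contributions

*Major contributions:*

- A characterization of the longest dwell-time at which a fixed finite set of speed limits meets an exponential barrier locally (Theorem 2).
- Its value up to an additive constant for generic road lengths (Theorem 3).
- A proof that the same threshold governs nonlinear ARZ and car-following traffic for small quantization steps (Theorem 4).

*Other contribution:*

- The corresponding threshold for time-triggered control, obtained by classical data-rate arguments (Theorem 1).

### E. Notation

We write $y[t]=y(\cdot,t)$ and $y_0=y[0]$. The norms of $L^2(0,\ell)$ and $L^\infty$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\langle y,\psi\rangle=\int_0^\ell y^T\psi\,dx$. A star marks an equilibrium value and a tilde marks the deviation from it. The constant $C$ may change from line to line.

### F. Organization

Section II sets up the problem. Sections III and IV treat time-triggered and event-triggered control of the linearized model. Section V treats nonlinear traffic. Section VI gives an example and Section VII concludes.

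## II. Traffic Model and Quantized Speed Limits

### A. Aw–Rascle–Zhang model

On $0<x<\ell$, the density $\rho$ and the velocity $v$ satisfy
$$\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=\rho S,\tag{1}$$
$$(\rho v)(0,t)=q^\star,\qquad v(\ell,t)=v^\star+U(t).\tag{2}$$
Here $w=v+p(\rho)$, $S=(V(\rho)-v)/\tau$ with $\tau>0$, $v^\star=V(\rho^\star)$ and $q^\star=\rho^\star v^\star$.

**Assumption 1 (Congested regime, as in [1]).** *The functions $p,V$ are $C^2$ near $\rho^\star>0$, $v^\star>0$, and*
$$\mu:=\rho^\star p'(\rho^\star)-v^\star>0,\qquad c_1:=-\frac{V'(\rho^\star)}{\tau p'(\rho^\star)},\qquad c_2:=c_1-\frac1\tau>0.$$

The linearization in $y=(\tilde w,\tilde v)$ is
$$\begin{aligned}&\tilde w_t+v^\star\tilde w_x=-c_1\tilde w+c_2\tilde v,&&\tilde v_t-\mu\tilde v_x=-c_1\tilde w+c_2\tilde v,\\&v^\star\tilde w(0,t)+\mu\tilde v(0,t)=0,&&\tilde v(\ell,t)=U(t).\end{aligned}\tag{3}$$
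This is the plant of [1], up to exponential weights in $x$. It is well posed in $L^2$ (see [25, App. A]), with
$$\|y[t]\|\le Ce^{Ct}(\|y_0\|+\|U\|_\infty).\tag{4}$$

### B. Schedules and the performance barrier

Let $K\ge1$ be an integer and $h>0$. The set $\mathcal U(K,h)$ of *schedules* consists of the right-continuous step functions $u:\mathbb R\to\{-K,\dots,K\}$ that vanish for $t<0$ and whose jumps are at least $h$ apart. The input is $U=\delta u$, where $\delta>0$ is the quantization step.

Fix a rate $b>0$. The pair $(K,h)$ is *feasible* if there are $r,M>0$ such that, whenever $\|y_0\|\le r\delta$, some $u\in\mathcal U(K,h)$ makes the solution of (3) satisfy
$$\|y[t]\|\le M\delta e^{-bt},\qquad t\ge0.\tag{5}$$
By linearity, feasibility does not depend on $\delta$. We set
$$h_K:=\sup\{h:(K,h)\text{ is feasible}\}.$$
The barrier of [1] gives a bound of the form (5) on each ball of initial data. The schedule may depend on $y_0$ in any way, so upper bounds on $h_K$ apply to every triggering mechanism.

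### C. Modal form

Eigenvalues always refer to (3) with $U=0$.

**Lemma 1.** *Under Assumption 1:*

*(a) All eigenvalues are algebraically simple. Exactly one of them, $\lambda_0$, is real, and $\lambda_0<0$.*

*(b) For all but countably many $\ell$, the eigenvalues with $\operatorname{Im}\lambda\ge0$ have distinct nonzero real parts.*

*(c) If $c_2/\mu>c_1/v^\star$ and $\ell$ is large, some eigenvalue has positive real part.*

The proof is in the Appendix. Define
$$\Lambda=\{\text{eigenvalues }\lambda:\operatorname{Re}\lambda>-b,\ \operatorname{Im}\lambda\ge0\},\qquad\Lambda_\pm=\{\lambda\in\Lambda:\pm\operatorname{Re}\lambda>0\},$$
$$H_\pm=\sum_{\lambda\in\Lambda_\pm}|\operatorname{Re}\lambda|,\qquad H=\max\{H_+,H_-\}.$$

**Assumption 2 (Barrier rate).** *No eigenvalue has real part $-b$, and $\Lambda\neq\emptyset$.*

If the first condition holds and $\Lambda$ is empty, then $u=0$ meets the barrier.

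**Assumption 3 (Generic length).** *The elements of $\Lambda$ have distinct nonzero real parts.*

By Lemma 1(b), this excludes only countably many lengths.

Let $\mathbb E$ be the real vector space with one coordinate for each $\lambda\in\Lambda$. The coordinate is real if $\lambda$ is real and complex otherwise. Write $e^{\Lambda t}=\operatorname{diag}(e^{\lambda t})$.

**Lemma 2.** *Under Assumptions 1 and 2, $\Lambda$ is finite. There are smooth functions $\psi_\lambda$ such that $Z(y)=(z_\lambda)_{\lambda\in\Lambda}$, with $z_\lambda=\langle y,\psi_\lambda\rangle$, maps $L^2$ onto $\mathbb E$ and*
$$\dot z_\lambda=\lambda z_\lambda+U.\tag{6}$$
*There is $b'>b$ such that, when $U=0$,*
$$\|y[t]\|\le Ce^{-b't}\|y_0\|+Ce^{Ct}|Z(y_0)|.\tag{7}$$
*If $U=\delta u$ with $u\in\mathcal U(K,h)$, then*
$$|U(t)|\le C_h\sup\{\|y[t']\|:t'\ge0,\ |t'-t|\le h\}.\tag{8}$$

**Proof.** Put
$$X(x,t)=\frac1{v^\star+\mu}\int_0^x(\tilde v-\tilde w)(x',t)\,dx'.\tag{9}$$
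By (3), $X_t+v^\star X_x=\tilde v$ and $X_t-\mu X_x=\tilde w$. Hence
$$(\partial_t-\mu\partial_x)(\tilde v+c_1X)=c_2\tilde v,\qquad(\partial_t+v^\star\partial_x)(\tilde w-c_2X)=-c_1\tilde w.$$
Let $U=0$ and $T_\ell=\ell/\mu+\ell/v^\star$. Integrate the first equation along characteristics from $x=\ell$, and then the second from $x=0$. This gives $\|y[T_\ell]\|_\infty\le C\sup_{t\le T_\ell}\|X[t]\|_\infty$.

For $\|y_0\|\le1$, the functions $X$ are bounded in $L^\infty_tH^1_x$ and uniformly Lipschitz in $t$ with values in $L^2$. They are therefore precompact in the uniform norm, and the semigroup is compact at time $T_\ell$.

An eventually compact semigroup has finitely many eigenvalues in each right half-plane. On the complementary invariant subspace, its growth bound is the supremum of the real parts of the remaining eigenvalues [26, Sec. V.3]. Since the eigenvalues are simple, (7) follows when the $\psi_\lambda$ are the adjoint eigenfunctions.

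The adjoint generator is
$$\mathcal A^*\psi=\big(v^\star\psi_1'-c_1(\psi_1+\psi_2),\ -\mu\psi_2'+c_2(\psi_1+\psi_2)\big),$$
with $\psi_1(\ell)=0$ and $(\psi_1+\psi_2)(0)=0$. Solutions of (3) are characterized by
$$\langle y[t]-y_0,\psi\rangle=\int_0^t\big(\langle y,\mathcal A^*\psi\rangle+\mu\psi_2(\ell)U\big)\,dt'\tag{10}$$
for all smooth $\psi$ satisfying these boundary conditions. An eigenfunction has $\psi_2(\ell)\ne0$, since otherwise it would vanish identically. Normalizing by $\mu\psi_2(\ell)=1$ gives (6). Linear independence of the eigenfunctions and their conjugates gives surjectivity.

Finally, if $u(t)\ne0$, then $t$ lies in an interval of length $h$ on which $u$ is constant. Integrating (6) over a subinterval of fixed length $l$ with $e^{\lambda l}\ne1$ gives (8). ∎

We abbreviate $Z(y[t])$ to $Z(t)$. For a compactly supported schedule $u$, let
$$\mathfrak m(u)=\Big(\int e^{-\lambda t}u(t)\,dt\Big)_{\lambda\in\Lambda}.$$
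After the last jump of $u$, (6) gives
$$Z(t)=e^{\Lambda t}\big(Z(y_0)+\delta\,\mathfrak m(u)\big).\tag{11}$$

## III. Time-Triggered Control (TTC)

A *clock* is a sequence of instants, at least $h$ apart, chosen independently of $y_0$. A time-triggered schedule may jump only at these instants, although its values may depend on $y_0$. Let $h_K^{\rm tt}$ be the supremum of those $h$ for which some clock allows every sufficiently small initial state to be kept bounded (with $\sup\emptyset=0$).

**Theorem 1 (Results under TTC).** *Let Assumptions 1–3 hold and let $H_+>0$.*

*R1: For every $K$ and every clock, there are arbitrarily small initial states that no time-triggered schedule drives to zero.*

*R2: With $C$ independent of $K$,*
$$\frac{\ln K}{2H_+}-C\le h_K^{\rm tt}\le\frac{\ln(2K+1)}{2H_+}.$$

**Proof.** Let $Z_+=(z_\lambda)_{\lambda\in\Lambda_+}$. By Lemma 1(a), all its coordinates are complex. By (6), a bounded solution satisfies
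$$z_\lambda(0)=-\delta\int_0^\infty e^{-\lambda t}u\,dt,\qquad\lambda\in\Lambda_+.\tag{12}$$
If $y[t]\to0$, then $u$ has compact support by (8). A clock admits only countably many such schedules, so $Z_+(y_0)$ lies in a countable set. This proves R1.

A clock admits at most $(2K+1)^n$ restrictions of $u$ to $[0,nh)$. Each confines the right side of (12) to a polydisc with radii $CK\delta e^{-nh\operatorname{Re}\lambda}$, whose volume is $O(e^{-2nhH_+})$. These polydiscs must cover a fixed ball for every $n$. Hence $2K+1\ge e^{2hH_+}$.

For the lower bound, choose a period $g\in[h,h+1]$ for which the numbers $e^{\lambda g}$, $\lambda\in\Lambda_+\cup\overline{\Lambda_+}$, are distinct. The sampled dynamics of $Z_+$ are then controllable. Apply a deadbeat feedback and round it to $\delta\mathbb Z$. The transfer function from the rounding error to $U$ is $\prod(1-e^{\lambda g}\zeta^{-1})$, taken over the same set. For small $y_0$,
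$$|U|\le\delta+\frac\delta2\prod_{\lambda\in\Lambda_+}\big(1+e^{g\operatorname{Re}\lambda}\big)^2\le C\delta e^{2hH_+}.$$
Thus $Z_+$ is bounded. The rest of the state obeys an exponentially stable system with bounded input, so it is bounded too. Hence $K\ge Ce^{2hH_+}$ suffices. ∎

## IV. Event-Triggered Control (ETC)

### A. Silent schedules

A schedule is *silent* if it is nonzero, has compact support, and satisfies $\mathfrak m(u)=0$. The next lemma turns a silent schedule into a controller.

**Lemma 3.** *Suppose that $u_0\in\mathcal U(K,h')$ is silent and $h<h'$. There are $t_*>0$, a closed ball $B\subset\mathbb E$ of positive radius centered at $0$, and schedules $u_\xi\in\mathcal U(K,h)$ supported in $[0,t_*]$ such that*
$$\mathfrak m(u_\xi)=\xi,\qquad\xi\in B.$$
*All $u_\xi$ run through the same finite sequence of values, each a value of $u_0$. Their jump times depend smoothly on $\xi$. The same holds with any nonempty subset of $\Lambda$ in place of $\Lambda$.*

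**Proof.** Translate $u_0$ so that its first jump, of size $a\ne0$, occurs at time $0$. By linear independence of exponentials, the vectors $\mathbf e(t)=(e^{-\lambda t})_{\lambda}$ span $\mathbb E$ as $t$ ranges over any half-line. We can therefore choose $0<L_1<\dots<L_d$, with $d=\dim\mathbb E$, so that the $\mathbf e(L_i)$ form a basis and the supports of the $u_0(\cdot-L_i)$ are at least $h'$ apart.

The sum of these copies is silent. The derivative of $\mathfrak m$ with respect to the first jump time of the $i$-th copy is $-a\,\mathbf e(L_i)$. The inverse function theorem, applied to these $d$ times, gives the family $u_\xi$. ∎

**Theorem 2 (Results under ETC).** *Let Assumptions 1 and 2 hold.*

*R1: If $(K,h)$ is feasible, then $\mathcal U(K,h)$ contains a silent schedule.*

*R2: If $\mathcal U(K,h')$ contains a silent schedule and $h<h'$, then $(K,h)$ is feasible. The barrier is met by the self-triggered law $u=u_\xi$ with $\xi=-Z(y_0)/\delta$.*

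*R3: $h_K=\sup\{h:\mathcal U(K,h)\text{ contains a silent schedule}\}$, and $h_K>0$ for every $K\ge1$.*

**Proof.** Suppose that (5) holds. By (8), $u$ vanishes after a time $t_1$ that does not depend on $y_0$. Since $\operatorname{Re}\lambda>-b$ on $\Lambda$, (5) and (11) force $\delta\,\mathfrak m(u)=-Z(y_0)$.

Apply this to the data $y_0/n$, where $Z(y_0)\ne0$. We obtain nonzero schedules $u_n$, supported in $[0,t_1]$, with $\mathfrak m(u_n)\to0$. They have at most $t_1/h+1$ jumps. Along a subsequence they have the same sequence of values and their jump times converge. The limit lies in $\mathcal U(K,h)$, is nonzero, and is silent. This proves R1.

For R2, choose $r$ so small that $\xi\in B$. Then $Z(t_*)=0$ by (11), and (4) and (7) give (5).

The formula in R3 follows from R1 and R2. By the Hobby–Rice theorem [27], for any $d$ real integrable functions on $[0,1]$ there is a $\pm1$-valued step function with at most $d$ sign changes that is orthogonal to all of them. Applied to the real coordinates of $\mathbf e(t)$, it gives a silent schedule with $K=1$. ∎

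### B. The longest dwell-time

Fix numbers $\nu_j=\sigma_j+i\omega_j$, $1\le j\le m$, with $\sigma_1>\dots>\sigma_m>0$ and $\omega_j\ge0$. In Lemmas 4–6, all constants depend only on these numbers. Put $\sigma_{m+1}=0$ and
$$\vartheta=\min_{j\le m}(\sigma_j-\sigma_{j+1}),\qquad Q_0=1,\qquad Q_i=e^{h(\sigma_1+\dots+\sigma_i)}.$$
Let $u$ be a compactly supported step function with jumps $a_k$ at times $t_k$. Then $\int e^{-\nu_jt}u\,dt=0$ for all $j$ exactly when
$$\sum_ka_ke^{-\nu_jt_k}=0,\qquad j=1,\dots,m.\tag{13}$$

**Lemma 4.** *Let $h\ge2\ln4/\vartheta$. If nonzero integers $a_0,\dots,a_N$ and times with $t_{k+1}-t_k\ge h$ satisfy (13), then $\max_k|a_k|\ge4^{-m}Q_m$.*

**Proof.** Take $t_0=0$ and $\Delta=(\ln4)/h$. The function $f(\sigma)=\max_k(\ln|a_k|-\sigma t_k)$ is convex and piecewise linear. Its slope increases by at least $h$ at each corner.

Suppose that $f$ has no corner in $(\sigma_j-\Delta,\sigma_j+\Delta)$. Then one index $k$ attains the maximum on this whole interval. Comparing terms at the two endpoints gives
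$$|a_i|e^{-\sigma_jt_i}\le4^{-|i-k|}|a_k|e^{-\sigma_jt_k}.$$
The other terms of (13) then add up to at most $2/3$ of the modulus of the $k$-th term, which is impossible.

So each of these $m$ disjoint intervals in $(0,\infty)$ contains a corner. For large $\sigma$, $f$ equals the constant $\ln|a_0|\ge0$. Therefore
$$\ln\max_k|a_k|=f(0)\ge h\sum_j(\sigma_j-\Delta)=\ln Q_m-m\ln4.\qquad∎$$

Next we show that this bound is attained up to a constant. Let $G=3+\max\{2\pi/\omega_j:\omega_j>0\}$, with $\max\emptyset=0$, and let $C_0=e^{m\sigma_1G}$. If consecutive times have gaps in $[h,h+G]$, then for $1\le j\le m$ and $0\le i\le m+1$,
$$\frac{Q_ie^{-\sigma_jt_i}}{Q_je^{-\sigma_jt_j}}\le\begin{cases}C_0,&i=j-1,\\C_0e^{-\vartheta h},&i\notin\{j-1,j\}.\end{cases}\tag{14}$$
Indeed, the ratio is at most $C_0\prod_{l=i+1}^je^{(\sigma_j-\sigma_l)h}$ for $i<j$, and at most $\prod_{l=j+1}^ie^{(\sigma_l-\sigma_j)h}$ for $i>j$.

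The following lemma lets one jump correct one complex mode.

**Lemma 5.** *There is a constant $R$ such that the following holds for all large $h$. Let $t_1<\dots<t_m$ have gaps in $[h,h+G]$, and let the real numbers $a_i$ satisfy $|a_i|\ge RQ_i$. Let $|r_j|\le2C_0Q_je^{-\sigma_jt_j}$, with $r_j$ real if $\omega_j=0$. Then there are real $a_i',t_i'$ such that, for all $i$ and $j$,*
$$\sum_{l=1}^m\big(a_l'e^{-\nu_jt_l'}-a_le^{-\nu_jt_l}\big)=r_j,\qquad|a_i'-a_i|+|a_i|\,|t_i'-t_i|\le RQ_i.$$

**Proof.** Let $\zeta_i$ be complex if $\omega_i>0$ and real otherwise, with $Q_i|\zeta_i|\le|a_i|/2$. Define real numbers $l_i,\Delta_i$ by
$$l_i-\nu_i\Delta_i=\operatorname{Log}(1+Q_i\zeta_i/a_i),$$
taking $\Delta_i=0$ if $\omega_i=0$. Then $|l_i|+|\Delta_i|\le CQ_i|\zeta_i|/|a_i|$. Put $a_i'=a_ie^{l_i}$ and $t_i'=t_i+\Delta_i$.

The $i$-th summand of the $j$-th equation equals $Q_ie^{-\nu_jt_i}\varphi_{ji}(\zeta_i)$, where
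$$\varphi_{ji}(\zeta_i)=a_i(e^{l_i-\nu_j\Delta_i}-1)/Q_i.$$
These functions are continuous, and they are real when $\omega_j=0$. They satisfy $\varphi_{ii}(\zeta)=\zeta$ and $|\varphi_{ji}(\zeta)|\le C|\zeta|$. The equations become
$$\zeta_j=\frac{r_je^{\nu_jt_j}}{Q_j}-\sum_{i\ne j}\frac{Q_ie^{-\nu_jt_i}}{Q_je^{-\nu_jt_j}}\,\varphi_{ji}(\zeta_i).$$
By (14), there is a constant $C_1$ for which the right side has modulus at most
$$2C_0+C_1\sum_{i<j}|\zeta_i|+C_1e^{-\vartheta h}\sum_{i>j}|\zeta_i|.$$
Define recursively $R_j=2C_0+1+C_1\sum_{i<j}R_i$, and let $R$ be a sufficiently large multiple of $\max_jR_j$. For large $h$, the right side maps the set $\{|\zeta_j|\le R_j\text{ for all }j\}$ into itself. Brouwer's theorem gives a solution. ∎

**Lemma 6.** *For all large $h$ there is a nonzero, compactly supported, integer-valued step function $u$ that satisfies (13), has jumps more than $h$ apart, and obeys $|u|\le CQ_m$. If all $\omega_j>0$, one can take $u\ge0$.*

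**Proof.** *Step 1: A nominal schedule.* There are $\varsigma>0$, independent of $h$, and $g\in[h+1,h+2]$ such that $|\sin\omega_jg|\ge\varsigma$ whenever $\omega_j>0$. This holds because the excluded values of $g$ have small measure when $\varsigma$ is small. Fix an integer $L$ so large that $\eta:=(mR+1)/L$ satisfies
$$\eta\le\frac1{10(m+1)},\qquad8\eta\max_j\omega_j\le\varsigma.$$

For $1\le k\le m$, choose $g_k\in[h+1,h+G-1]$, with $e^{i\omega_kg_k}=-1$ if $\omega_k>0$. For $k>m$, let $g_k=g$. The nominal times are $\bar t_k=g_1+\dots+g_k$. The first nominal sizes are the real numbers
$$\bar a_0=L,\qquad\bar a_k=-e^{\nu_kg_k}\bar a_{k-1}\quad(1\le k\le m).$$
They satisfy $LQ_k\le|\bar a_k|\le C_0LQ_k$. Put $A=|\bar a_m|$. The later nominal sizes will be $\pm A$.

*Step 2: Rounding one jump at a time.* Start with the list of nominal jumps $0,\dots,m$. At stage $n=0,1,2,\dots$, do the following.

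1. Round the size of jump $n$ to a nearest integer.
2. Append jump $n+m+1$ at its nominal time. Give it size $-A$ if the sizes already in the list add up to more than $3A$, and size $A$ otherwise.
3. Apply Lemma 5 to jumps $n+1,\dots,n+m$ so that the list satisfies (13).

We check by induction that Lemma 5 applies. Jump $k$ is rounded once and corrected at most $m$ times. In each correction it occupies a position $i\le\min\{k,m\}$, so $Q_i\le|\bar a_k|/L$. Its size therefore stays within $\eta|\bar a_k|$ of $\bar a_k$, and its time stays within $2\eta$ of $\bar t_k$. Hence the size condition of Lemma 5 holds, and all gaps stay in $[h+\frac12,h+G]$.

It remains to bound the residual of the $j$-th equation, measured in units of $Q_je^{-\sigma_jt_{n+j}}$.

- At stage $0$, the terms $j-1$ and $j$ cancel. By (14), the others contribute at most $CLe^{-\vartheta h}$.
- At a later stage, the list satisfied (13) beforehand. By (14), rounding contributes at most $C_0$ and the appended jump at most $CLe^{-\vartheta h}$.

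For large $h$ the residual is at most $2C_0$ in both cases, as required.

Jump $n$ is final after stage $n$. The process thus yields an infinite sequence of bounded nonzero integers $a_k$ and times $t_k$. Passing to the limit shows that it satisfies (13).

*Step 3: The levels.* Let $u_k=a_0+\dots+a_k$. After jump $k>m$ is appended, only jumps $k-m,\dots,k$ can still alter $u_{k-1}$ or $u_k$, and they change by at most $A/5$ in total. If the negative sign was chosen, then $0<u_k<u_{k-1}$. Otherwise $u_{k-1}<u_k\le5A$. Hence $|u_k|\le CQ_m$ for all $k$. If all $\omega_j>0$, then $a_0,\dots,a_m>0$, so every $u_k$ is positive.

*Step 4: Stopping.* Regard the left sides of (13) as a vector, with a real coordinate when $\omega_j=0$ and a complex one otherwise. We claim that its derivatives with respect to the $t_k$ span this real vector space.

If they did not, there would be a nonzero vector $(\beta_j)$ in that space with $\operatorname{Re}\sum_j\beta_je^{-\nu_jt_k}=0$ for all $k$. For the largest $j$ with $\beta_j\ne0$, this gives $\operatorname{Re}(\beta_je^{-i\omega_jt_k})\to0$. That is impossible if $\omega_j=0$. If $\omega_j>0$, it implies $\sin\omega_j(t_{k+1}-t_k)\to0$. But this sine has modulus at least $\varsigma/2$ for $k\ge m$. The claim follows.

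The left side of (13) is therefore a submersion in a fixed finite set of the times. Now discard the jumps $k\ge N$ and return to level $0$ at time $t_N$. The resulting error in (13) tends to zero as $N\to\infty$. For large $N$, an arbitrarily small change of the fixed set of times removes it. ∎

**Theorem 3 (Longest dwell-time).** *Let Assumptions 1–3 hold.*

*R1: There is $C$, independent of $K$, such that*
$$\Big|h_K-\frac{\ln K}{H}\Big|\le C,\qquad K\ge1.$$

*R2: If $b<|\lambda_0|$, the same estimate holds for a sign that can only lower the speed, that is, under the constraint $u\le0$.*

*R3: If $H_-\le H_+$, then $h_K=2h_K^{\rm tt}+O(1)$. This is the case on an unstable road for all sufficiently small $b$.*

**Proof.** We apply Lemmas 4 and 6 with $\{\nu_j\}=\Lambda_+$. After reversing time, we also apply them with $\{\nu_j\}=\{-\bar\lambda:\lambda\in\Lambda_-\}$. An empty set is skipped.

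Jumps of a schedule have size at most $2K$. If $(K,h)$ is feasible and $h$ is large, Theorem 2 and Lemma 4 give $2K\ge4^{-|\Lambda|}e^{hH}$. This is the upper bound on $h_K$.

Conversely, let $h$ be large and $K\ge Ce^{hH}$. Lemmas 6 and 3 give families $u_\xi^+$ and $u_\zeta^-$ in $\mathcal U(K,h)$. The moments of $u^+_\xi$ on $\Lambda_+$ equal $\xi$, and those of $u^-_\zeta$ on $\Lambda_-$ equal $\zeta$. For large $\Theta$, the function $u_\xi^++u_\zeta^-(\cdot-\Theta)$ lies in $\mathcal U(K,h)$. It is silent if
$$\xi_\lambda=-e^{-\lambda\Theta}\mathfrak m_\lambda(u_\zeta^-)\quad(\lambda\in\Lambda_+),\qquad\zeta_\lambda=-e^{\lambda\Theta}\mathfrak m_\lambda(u_\xi^+)\quad(\lambda\in\Lambda_-).$$
Both right sides tend to zero uniformly as $\Theta\to\infty$, so Brouwer's theorem gives a solution. By Theorem 2, $h_K\ge h$. This proves R1.

If $b<|\lambda_0|$, then $\Lambda$ has no real element. After a change of sign, Lemma 6 gives nonpositive functions. The rest of the construction introduces no new values, which proves R2. Finally, R3 follows from R1 and Theorem 1. ∎

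**Remark 1.** The formula contains the maximum of $H_+$ and $H_-$ rather than their sum. Tightening the barrier therefore leaves the leading term of $h_K$ unchanged until $H_-$ reaches $H_+$.

**Remark 2.** The constants $r$ and $M$ depend on $K$ and $h$. The barrier (5) does not assert Lyapunov stability, and no schedule can provide it when $H_+>0$. Some switch is needed for arbitrarily small data, and by (8) each switch creates a deviation of order at least $\delta$.

## V. Nonlinear Traffic

Jumps of the speed limit create shocks and rarefactions in (1). We first control the individual vehicles and then pass to the continuum limit.

### A. Car-following model

Write $s=1/\rho$, $P(s)=p(1/s)$ and $\kappa=-P'$. Then $\kappa^\star s^\star=v^\star+\mu$. Each vehicle has mass $\varepsilon$, so the road holds about $\rho^\star\ell/\varepsilon$ vehicles. Indices increase upstream. The vehicles in $[0,\ell)$ obey
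$$\dot x_n=v_n=w_n-P(s_n),\qquad\dot w_n=S_n:=\frac{V(1/s_n)-v_n}{\tau},\qquad s_n=\frac{x_{n-1}-x_n}{\varepsilon}.\tag{15}$$
The last vehicle to have reached $\ell$ is the *leader*, and it moves at speed $v^\star+U(t)$. Let $\theta_n=n\varepsilon/q^\star$. Initially $x_0=0$. Vehicle $n\ge1$ enters at $x=0$ at time $\theta_n$, with the current speed of vehicle $n-1$. We write $N=N(t)$ for the last vehicle to have entered.

Define $y(x,t)=(\tilde w_n,\tilde v_n)$ on $[x_n,x_{n-1})\cap[0,\ell)$, and extend it to $[0,x_N)$ by the value of vehicle $N$. Define $X$ by (9). On an interval $[0,T]$, put
$$Y(t)=\|y[t]\|_\infty,\qquad\bar Y=\|U\|_\infty+\sup_{[0,T]}Y,\qquad T_0=3\ell/\mu+2\ell/v^\star+1.$$

**Lemma 7.** *Fix $T$, and let $U$ be a step function. If $\varepsilon$ and $Y(0)+\|U\|_\infty$ are small enough, the solution of (15) exists on $[0,T]$. The following estimates hold with $C$ independent of $T$ and $\varepsilon$.*

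*(a) $\bar Y\le Ce^{CT}(Y(0)+\|U\|_\infty)$.*

*(b) If $U$ is constant on $[t_1,t]$, every vehicle on the road satisfies*
$$|\tilde v_n(t)-U(t)|\le C\bar Y(\ell-x_n+\varepsilon+E_n),\qquad E_n:=e^{(\ell-x_n-\mu(t-t_1)/2)/\sqrt\varepsilon}.$$

*(c) If $U=0$ and $T\ge T_0$, then*
$$Y(T)\le C\sup_{T-T_0\le t\le T}\|X[t]\|_\infty+C(\sqrt\varepsilon+\bar Y)\bar Y.$$

**Proof.** Define
$$\mathcal Df_n=\dot f_n-\kappa(s_n)\frac{f_{n-1}-f_n}{\varepsilon}.$$
We use the following comparison principle. Suppose that $\mathcal Df_n\ge0$ on the road, that $f\ge0$ initially and at the leader, and that $f_n\ge f_{n-1}$ when vehicle $n$ enters. Then $f\ge0$. This follows by induction on $n$, since $f_{n-1}\ge0$ gives $\dot f_n\ge-\kappa(s_n)f_n/\varepsilon$.

From (15),
$$\mathcal D\tilde v_n=\dot{\tilde w}_n=S_n=-c_1\tilde w_n+c_2\tilde v_n+O(Y^2),\qquad\tilde s_n(\theta_n)=\frac1\varepsilon\int_{\theta_{n-1}}^{\theta_n}\tilde v_{n-1}\,dt\quad(n\ge1).\tag{16}$$

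(a) Comparison gives $|\tilde v_n(t)|\le Y(0)+\|U\|_\infty+C\int_0^tY$. By (16), a constant multiple of this bound controls $\tilde w_n$ at entry and afterwards. Gronwall's inequality gives (a), and existence follows by continuation.

(b) We have $\mathcal D(\ell-x_n)=\kappa(s_n)s_n-v_n=\mu+O(\bar Y)$ and
$$\mathcal De^{-x_n/\sqrt\varepsilon}=\varepsilon^{-1/2}\big(\mu+O(\bar Y+\sqrt\varepsilon)\big)e^{-x_n/\sqrt\varepsilon}.$$
In particular $\mathcal DE_n\ge0$. The leader lies within $2s^\star\varepsilon$ of $\ell$. Apply comparison to $C\bar Y(\ell-x_n+2s^\star\varepsilon+E_n)\pm(\tilde v_n-U)$.

(c) Consider the displacements $X_n=x_n-v^\star(t-\theta_n)$. They satisfy $\dot X_n=\tilde v_n$, $X_{n-1}-X_n=\varepsilon\tilde s_n$ and $X_N=O(\varepsilon\bar Y)$. Since $\kappa^\star\tilde s_n=\tilde v_n-\tilde w_n+O(\bar Y^2)$,
$$X_n=X(\min\{x_n,\ell\},t)+O(\varepsilon\bar Y+\bar Y^2),\qquad\mathcal DX_n=\tilde w_n+O(\bar Y^2).\tag{17}$$

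Let $t_1=T-T_0$. Let $\bar X$ be the supremum of $|X_n|$ over $[t_1,T]$, taken over the vehicles on the road and the leader. Put
$$f_n=e^{-c_2(t-t_1)}(\tilde v_n+c_1X_n).$$
By (16) and (17), $|\mathcal Df_n|\le C(\bar X+\bar Y^2)$. Moreover, $|f|\le c_1\bar X$ at the leader, $|f_n|\le\bar Y+c_1\bar X$ at time $t_1$, and $|f_n-f_{n-1}|\le C\varepsilon\bar Y$ at entry. Comparison gives
$$|f_n|\le C\Big[(\bar X+\bar Y^2)(1+t-t_1)+\bar YE_n+\sqrt\varepsilon\,\bar Ye^{-x_n/\sqrt\varepsilon}\Big].$$
The last term handles the entry condition: it exceeds its value at vehicle $n-1$ by at least a constant times $\varepsilon\bar Y$.

Hence $|\tilde v_n|\le C(\bar X+\bar Y^2+\sqrt\varepsilon\,\bar Y)$ for $t\ge t_1+3\ell/\mu$. A vehicle on the road at time $T$ entered after $T-2\ell/v^\star$, so by (16) its entry value of $\tilde w_n$ obeys the same bound. Finally,
$$\frac d{dt}(\tilde w_n-c_2X_n)=-c_1\tilde w_n+O(\bar Y^2)$$
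carries this bound up to time $T$. Together with (17), this proves (c). ∎

**Lemma 8.** *In the setting of Lemma 7, let $U=\delta u$ with $u\in\mathcal U(K,h)$. Then $y$ satisfies (10) on $[0,T]$ up to an error $O((\sqrt\varepsilon+\bar Y)\bar Y)$, with a constant depending on $\psi$, $T$ and $h$.*

*Consequently, if $\varepsilon,\delta\to0$ and $Y(0)=O(\delta)$, then along a subsequence $y[t]/\delta$ converges weakly in $L^2$, locally uniformly in $t$, to a solution of (3) whose input lies in $\mathcal U(K,h)$.*

**Proof.** Let $\varphi=\psi_1+\psi_2$, so that $\varphi(0)=0$ and $\varphi(\ell)=\psi_2(\ell)$. Summing over the vehicles on the road, put
$$J=\varepsilon s^\star\sum_n\big[\tilde w_n\varphi(x_n)+\kappa^\star\tilde s_n\psi_2(x_n)\big]=\langle y,\psi\rangle+O(\varepsilon\bar Y+\bar Y^2).$$
Between entries and exits, $\varepsilon\dot s_n=\tilde v_{n-1}-\tilde v_n$. Summation by parts gives
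$$\dot J=\langle y,\mathcal A^*\psi\rangle+(v^\star+\mu)\big(\psi_2(\ell)U-\psi_2(0)\tilde v_N\big)+O(\varepsilon\bar Y+\bar Y^2).$$
By (16), the entry of vehicle $n$ adds $(v^\star+\mu)\psi_2(0)\int_{\theta_{n-1}}^{\theta_n}\tilde v_N\,dt$ to $J$. These jumps cancel the integral of the $\tilde v_N$ term, up to $O(\varepsilon\bar Y)$.

An exit subtracts $\varepsilon s^\star\psi_2(\ell)(\tilde v_n+O(\bar Y^2))$. Consecutive exits are $(\varepsilon/q^\star)(1+O(\bar Y))$ apart. By Lemma 7(b), the exits up to time $t$ subtract
$$v^\star\psi_2(\ell)\int_0^tU\,dt'+O\big((\sqrt\varepsilon+\bar Y)\bar Y\big).$$
This leaves the coefficient $\mu\psi_2(\ell)$ in (10). The last assertion follows from Lemma 7(a), the Arzelà–Ascoli argument for the pairings $\langle y,\psi\rangle/\delta$, and the compactness of $\mathcal U(K,h)$ in $L^1_{\rm loc}$. ∎

### B. The nonlinear threshold

By an *entropy solution* of (1), (2) we mean a function $y=(\tilde w,\tilde v)$ with small values that is, locally in time, bounded in $BV$ and Lipschitz in $L^1$. It must satisfy (2) in the sense of traces, and
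$$\partial_t(\rho\Phi)+\partial_x\big(\rho v\Phi-g(v)\big)\le\rho\,\Phi_wS\tag{18}$$
for all $C^2$ pairs $\Phi(s,w)$, $g(v)$ with $g$ convex and $\Phi_s=g'(w-P(s))$. The choices $\Phi=\pm1$ and $\Phi=\pm w$, with $g=0$, give (1).

**Theorem 4 (Results for nonlinear traffic).** *Let Assumptions 1 and 2 hold, let $K\ge1$, and consider the barrier*
$$\|y[t]\|_\infty\le M\delta e^{-bt},\qquad t\ge0.\tag{19}$$
*If $0<h<h_K$, there are $r,M,\delta_0,\varepsilon_0>0$ such that R1 and R2 hold for every $0<\delta\le\delta_0$.*

*R1: For every $\varepsilon\le\varepsilon_0$ and every initial configuration of (15) with $\|y_0\|_\infty\le r\delta$, one of the schedules $u_\xi\in\mathcal U(K,h)$ of Lemma 3 gives (19).*

*R2: For every $y_0\in BV$ with $\|y_0\|_\infty\le r\delta$, there are a schedule $u_\xi$ and an entropy solution of (1), (2), with $U=\delta u_\xi$, that satisfy (19).*

*If $h>h_K$, then R3 holds.*

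*R3: For any $r,M>0$ and all sufficiently small $\delta$ and $\varepsilon$, each of the two models has an initial state with $\|y_0\|_\infty\le r\delta$ for which no schedule in $\mathcal U(K,h)$ gives (19).*

**Proof.** *Step 1: Motion with $U=0$.* We claim that there are $T$ and $C_T$ with the following property. For every $\eta>0$, if $\varepsilon$ and $Y(0)$ are small enough, then for all $t\in[T,T+1]$,
$$e^{bt}|Z(t)-e^{\Lambda t}Z(0)|\le\eta Y(0),\qquad e^{bt}Y(t)\le\tfrac12Y(0)+C_T|Z(0)|.\tag{20}$$
The first inequality follows from Lemma 8 with $\psi=\psi_\lambda$.

For the second, take any sequence with $\varepsilon\to0$, $\delta:=Y(0)\to0$ and convergent times $t$. Let $\hat y$ be a limit given by Lemma 8, so that $\|\hat y_0\|\le\sqrt\ell$. Weak convergence makes $X/\delta$ converge uniformly. By Lemma 7(c) and (7),
$$\limsup\frac{Y(t)}\delta\le C\sup_{[t-T_0,t]}\|\hat y\|\le Ce^{-b't}+Ce^{Ct}|Z(\hat y_0)|.$$
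Choose $T\ge T_0$ with $Ce^{(b-b')T}\le\frac14$, and then $C_T$ large. No such sequence can violate the second inequality, which proves the claim. We also take $T$ so large that $|e^{(\lambda+b)T}|\ge2$ for $\lambda\in\Lambda$.

*Step 2: Choice of the switching times.* Theorem 2 and Lemma 3 provide $u_\xi$ for $\xi\in B$. Choose $r$ so that $Z(y_0)/\delta\in\frac12B$. Choose $t_0\in[t_*,t_*+1]$ and $T'\in[T,T+1]$, both multiples of $\varepsilon/q^\star$. At each time $t_i=t_0+iT'$ a vehicle enters, so the system restarts in its initial form. Under the input $\delta u_\xi$, put
$$Z_i=e^{ibT'}Z(t_i)/\delta,\qquad Y_i=e^{ibT'}Y(t_i)/\delta,\qquad\Gamma=e^{bT'}e^{\Lambda T'}\qquad(i=0,1,\dots).$$
Then $|\Gamma^{-1}|\le\frac12$. By Lemmas 7 and 8, $Y_0\le C_*$ for a fixed constant $C_*$, and
$$Z_0=e^{\Lambda t_0}\big(Z(y_0)/\delta+\xi\big)+o(1)\tag{21}$$
uniformly as $\varepsilon,\delta\to0$.

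Let $R_*=\max\{C_*,6C_T\}$, and fix a small $\eta\le1/R_*$. For small $\varepsilon$ and $\delta$, (20) gives
$$|Z_{i+1}-\Gamma Z_i|\le\eta Y_i,\qquad Y_{i+1}\le\tfrac12Y_i+C_T|Z_i|$$
whenever $Y_i\le R_*$. Therefore, if $\max_{j\le i}|Z_j|<3$, the solution exists up to $t_{i+1}$ and $Y_0,\dots,Y_{i+1}\le R_*$.

While the solution stays small, $Z(t)$ depends continuously on $\xi$. Indeed, each vehicle solves an ODE driven by the position of its predecessor and crosses $\ell$ with positive speed. By induction on $n$, $y[t]$ depends continuously on $\xi$ in $L^1$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$F_i(\xi)=\chi\Big(\max_{j\le i}|Z_j|\Big)(Z_{i+1}-\Gamma Z_i),$$
with $F_i=0$ as soon as $|Z_j|\ge3$ for some $j\le i$. Each $F_i$ is continuous on $B$, and $|F_i|\le\eta R_*$. By (21), the continuous map
$$\xi\mapsto\xi-e^{-\Lambda t_0}\Big(Z_0+\sum_{j\ge0}\Gamma^{-j-1}F_j\Big)$$
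sends $B$ into itself if first $\eta$, and then $\varepsilon$ and $\delta$, are small. Take a fixed point.

At this point,
$$Z_i=-\sum_{j\ge i}\Gamma^{i-j-1}F_j\qquad\text{for all }i.$$
For $i=0$ this is the fixed-point equation. If it holds up to $i$, then $|Z_j|\le\eta R_*\le1$ for $j\le i$. The cutoff equals $1$, so $Z_{i+1}=\Gamma Z_i+F_i$, and the identity holds for $i+1$. Hence $Y_i\le R_*$ for all $i$. Lemma 7(a) fills in the intermediate times and proves R1, with $M$ independent of $\varepsilon$ and $\delta$.

*Step 3: The continuum limit.* Given a right-continuous $y_0\in BV$, start from $x_0=0$ and set $(\tilde w_n,\tilde v_n)=y_0(x_n)$ and $x_{n-1}=x_n+\varepsilon s_n$ until $\ell$ is reached. These data have bounded total variation and converge to $y_0$ in $L^1$. Apply R1, and take a sequence $\varepsilon\to0$ along which $\xi$ converges. In this step, constants may depend on $y_0$ and on a finite time horizon.

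Put $d_n=v_{n-1}-v_n$ and $\mathcal V=\sum|d_n|$. Let $\mathcal W=\sum|w_{n-1}-w_n|$, summed over pairs of vehicles on the road. Let $\mathcal Q(t)$ be the variation on $[0,t]$ of the continuous function $v_{N(t)}(t)$. Since $\dot v_n=\kappa(s_n)d_n/\varepsilon+S_n$, telescoping gives
$$\dot{\mathcal V}+\kappa(s_N)|d_N|/\varepsilon\le C(1+\mathcal V+\mathcal W),\qquad\dot{\mathcal Q}\le\kappa(s_N)|d_N|/\varepsilon+C$$
between entries, exits and switches. Entries and exits do not increase $\mathcal V$. A switch increases it by at most the jump of $U$.

Also $\dot{\mathcal W}\le C(\mathcal V+\mathcal W)$. The first entry adds at most $C$ to $\mathcal W$. By (16), entry $n\ge2$ adds at most $C(\varepsilon+\mathcal Q(\theta_n)-\mathcal Q(\theta_{n-2}))$. Gronwall's inequality now bounds $\mathcal V+\mathcal W+\mathcal Q$ uniformly in $\varepsilon$. Then (15) gives $\|y[t]-y[t']\|_{L^1}\le C(|t-t'|+\varepsilon)$.

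By Helly's theorem, a subsequence converges in $L^1$, locally uniformly in time. The limit satisfies (19). Convexity of $g$ gives
$$\frac d{dt}\Phi(s_n,w_n)\le\frac{g(v_{n-1})-g(v_n)}\varepsilon+\Phi_wS_n.$$
Multiply by $\varepsilon\phi(x_n,t)$, where $\phi\ge0$ is an interior test function, and sum and integrate by parts. Since $\varepsilon=(x_{n-1}-x_n)/s_n$, the limit is (18).

For $\Phi=1$ and test functions that do not vanish at $x=0$, the entries contribute $\varepsilon\sum_n\phi(0,\theta_n)\to q^\star\int\phi(0,t)\,dt$. This is the inlet condition. Lemma 7(b) gives the outlet condition. This proves R2.

*Step 4: Necessity.* Suppose that R3 fails for (15) along a sequence $\varepsilon,\delta\to0$. Take a smooth $\hat y_0$ with $\|\hat y_0\|_\infty\le r$, and discretize $\delta\hat y_0$ as in Step 3. Lemma 8 gives a schedule in $\mathcal U(K,h)$ under which the solution of (3) starting from $\hat y_0$ has norm at most $\sqrt\ell Me^{-bt}$.

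The proof of Theorem 2, R1, uses only multiples of one datum with $Z\neq0$, which may be taken smooth. It therefore gives a silent schedule in $\mathcal U(K,h)$, contradicting $h>h_K$.

For entropy solutions, expanding (1) and (2) about the equilibrium gives (10) with an error $O(\delta^2)$. The same argument then applies. ∎

## VI. Example

When $\Lambda$ is a single unstable mode, a sign that is either on or off can be treated explicitly.

**Proposition 1.** *Let $\Lambda=\{\lambda\}$ with $\lambda=\sigma+i\omega$ and $\sigma,\omega>0$. For an integer $n\ge1$, put $g=2\pi n/\omega$, $\varrho=e^{-\sigma g}$ and $\varkappa=e^{-\pi\sigma/\omega}$. If*
$$\varrho+\varkappa\varrho^2+\varkappa^2\varrho^3\ge1,\tag{22}$$
*then $\mathcal U(1,g)$ contains a silent schedule with values $0$ and $-1$.*

**Proof.** Let $u=-1$ on $[0,g)\cup[L,L+g')$ and $u=0$ elsewhere. This schedule is silent if
$$e^{\lambda L}(1-\varrho)=-(1-e^{-\lambda g'}).$$
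The choice $L=2g+(\pi+\operatorname{Arg}(1-e^{-\lambda g'}))/\omega>2g$ matches the arguments of the two sides. At $g'=g$, the left side has the larger modulus. At $g'=g+\pi/\omega$, its modulus is at most that of the right side, by (22). The two sides are equal at some intermediate $g'$. ∎

The following numerical values are approximate and are not used in any proof. The road simulated in [1] has $\ell=1$ km, $v^\star=36$ km/h, $\mu=11.52$ km/h, $c_1\approx68.2\ \mathrm h^{-1}$ and $c_2\approx38.2\ \mathrm h^{-1}$. Solving (23) below gives the leading eigenvalues $1.8\pm75i$ and $-0.68$, in $\mathrm h^{-1}$. The quadratic barrier of [1] corresponds to $b\approx0.65\ \mathrm h^{-1}$, so $\Lambda$ has one element.

For $n=3$, the left side of (22) is about $1.23$ and $g$ is about 15 minutes. By Theorems 2 and 4, a sign with one reduced speed, changed no more often than about every 15 minutes, attains the decay rate of [1]. Unlike the guarantee in [1], this one is local and has a different barrier constant. In the nonlinear models it also requires the speed reduction to be small.

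## VII. Conclusions

A fixed finite set of speed limits can return congested traffic exponentially to a nearby equilibrium with finitely many switches. The longest dwell-time is that of the silent schedules, and for generic road lengths it equals $\ln K/\max\{H_+,H_-\}+O(1)$. When $H_-\le H_+$, this is asymptotically twice what a clock allows for boundedness alone. For small quantization steps, the same threshold holds for nonlinear ARZ and car-following traffic.

Robustness to model and timing errors, large initial data, and the optimal constants $r$ and $M$ are not addressed here.

## Appendix: Proof of Lemma 1

Put $\alpha=c_1\ell/v^\star$, $\beta=c_2\ell/\mu$ and $\gamma=(\beta-\alpha)/2$. Let $z=\gamma-\lambda T_\ell/2$ and $D^2=z^2+\alpha\beta$. Solve the eigenvalue equations from $(\tilde w,\tilde v)(0)=(-\mu/v^\star,1)$. Up to a nonvanishing exponential factor, $\tilde v(\ell)$ equals the entire function
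$$F(z)=\cosh D-(z+\alpha)\frac{\sinh D}D.$$
The eigenvalues correspond to the zeros of $F$, with multiplicities. At a zero, $\sinh D/D\ne0$. The eigenvalue condition is therefore
$$\mathcal G(z):=D\coth D-z-\alpha=0.\tag{23}$$

*(a)* For real $z$ we have $|z|<D$ and $0<\frac d{dD}(D\coth D)<1$, so $\mathcal G'<0$. Also $\mathcal G(+\infty)=-\alpha$. At $z=\gamma$ we have $D=\gamma+\alpha$, so $\mathcal G(\gamma)>0$. Hence there is exactly one real zero. It is simple and exceeds $\gamma$, which means $\lambda_0<0$.

Let $z$ be a nonreal zero. Let $\phi$ be the function $\sinh(D(1-x))/D$, normalized in $L^2(0,1)$. It satisfies $\phi''=D^2\phi$, $\phi(1)=0$ and $\phi'(0)=-(z+\alpha)\phi(0)$. Put $I_0=|\phi(0)|^2>0$ and $I_1=\int_0^1|\phi'|^2\,dx$. By Cauchy–Schwarz, $I_1\ge I_0$. Integration by parts gives
$$z^2-I_0z+I_1+\alpha\beta-\alpha I_0=0.$$
Thus $\operatorname{Re}z=I_0/2>0$, and in particular $D\ne0$.

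At a zero, $D^2/\sinh^2D=2\alpha(z-\gamma)$. Consequently
$$D^2\mathcal G'(z)=-\alpha\big[2z^2-(1+\beta-\alpha)z+\beta\big].$$
If $z$ were a multiple zero, these two real quadratics would be proportional. This would give $I_0=(1+\beta-\alpha)/2$ and $I_1=\beta/2-\alpha\beta+\alpha I_0$. Then
$$2(I_1-I_0)=-\alpha\beta-(1-\alpha)^2<0,$$
a contradiction.

*(b)* By conjugation it suffices to consider zeros with $\operatorname{Im}z\ge0$. Since the zeros are simple, they depend analytically on $\ell$, and nonreal zeros stay nonreal. With principal roots and logarithms, (23) becomes
$$\Psi(z):=2D-2\operatorname{Log}(z+\alpha+D)+\operatorname{Log}\big(2\alpha(z-\gamma)\big)=2\pi in.\tag{24}$$
The integer $n$ is constant along a branch. Since $|D|\sim|z|$ for large $z$, (24) keeps the branch bounded on compact sets of $\ell\in(0,\infty)$. The zeros therefore form countably many analytic branches, each defined on all of $(0,\infty)$.

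Let $\ell\to0$. Then $F\to e^{-z}$ locally uniformly, so $|z|\to\infty$ on every branch. By (24), $\operatorname{Im}D$ is bounded, and $D=z+O(\ell^2/|z|)$. Hence $\operatorname{Re}z\to+\infty$ and
$$2z-\operatorname{Log}(2z/\alpha)=2\pi in+O(\ell/|z|).$$
It follows that $\operatorname{Im}z\to\pi n$, that $|z|=O(\ln(1/\ell))$, and that
$$|z|^2=\tfrac14\alpha^2e^{4\operatorname{Re}z}\big(1+O(\ell/|z|)\big).$$

Suppose that two branches have identical real parts. The last formula gives $(\operatorname{Im}z_1)^2-(\operatorname{Im}z_2)^2\to0$, so they have the same $n$. For small $\ell$, $\Psi'=2+O(1/|z|)$ on a fixed far right half-plane, where $\Psi$ is therefore injective. The two branches coincide.

Thus the real parts of distinct branches differ by a nonzero analytic function of $\ell$. Likewise $\operatorname{Re}z-\gamma$ is not identically zero. These functions have countably many zeros in total.

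*(c)* In this case $\gamma\to+\infty$ as $\ell\to\infty$. Take $z=i\sqrt{\alpha\beta-D^2}$. By Rouché's theorem, $\tanh D=D/(z+\alpha)$ has a root near $D=i\pi$ for large $\ell$. There $\operatorname{Re}z=O(1/\ell)<\gamma$, so $\operatorname{Re}\lambda>0$. ∎
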